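\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\hH}{\widehat{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tdist}{\widetilde{dist}}
\DeclareMathOperator{\first}{start}
\DeclareMathOperator{\last}{end}

\title{Differentially Private All-Pairs Distances with Small Stretch:\\ Lower Bounds on the Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the release of all shortest path distances of a public undirected $n$-vertex graph with differential privacy (DP), where edge weights at $\ell_1$-distance at most $1$ are neighbors and $\eps\le 1$. Purely additive error must be polynomial in $n$, but the known proofs say nothing once a constant multiplicative error is allowed. We show that $\eps$-DP algorithms with multiplicative error $1+\eta$ need additive error
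\[
(\log n)^{(1/3-o(1))\log(1/\eta)}/\eps
\]
for every sufficiently small constant $\eta$ and all large $n$, where the $o(1)$ term vanishes as $\eta\to0$. Hence no fixed power of $\log n$ suffices for every constant approximation factor. For the factor $1+1/\log n$ we obtain the lower bound $(\log n)^{\Omega(\log\log n)}/\eps$, which rules out additive error $\mathrm{poly}(\log n,1/\eta)/\eps$. The proof stores the private data in the choice of the shortest paths.

For $(\eps,\delta)$-DP with $\delta\le\eps/30$, we prove the weaker lower bound $(1/\eta)^{1-o(1)}/\eps$ when $\eta=o(1)$ and $\eta\ge n^{-o(1)}$.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06} limits what a published statistic reveals about any one contributor. For each task one would like to know how much accuracy this costs, and whether the cost goes away when a small relative error is tolerated. We study the second question for shortest path distances.

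The input to the \emph{all-pairs shortest path distances (APSD)} problem is an undirected graph $G=(V,E)$ on $n$ vertices with nonnegative edge weights $\bw$. In the model of Sealfon~\cite{Sea16}, the graph is public, and two weight vectors are neighbors if their $\ell_1$-distance is at most $1$. Following Ghazi, Kumar, Manurangsi and Nelson~\cite{GKMN22}, we call an output $\tdist$ \emph{$(\gamma,\alpha)$-accurate} if
\[
\dist_{\bw}(u,v)-\alpha\le\tdist(u,v)\le\gamma\cdot\dist_{\bw}(u,v)+\alpha\qquad\text{for all }u,v\in V.
\]
We refer to $\gamma$ as the \emph{stretch} and to $\alpha$ as the \emph{additive error}.

For stretch $1$, Ghazi et al.\ gave an $\eps$-DP algorithm with additive error $\tilde O(n^{2/3}/\eps)$ and proved a lower bound of $\Omega(n^{1/6})$. They also obtained smaller, though still polynomial, errors with constant stretch. They noted that their lower bound does not survive a multiplicative error, and asked whether constant stretch permits polylogarithmic additive error. The most useful positive answer would be an approximation scheme, which leads to the following question.
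\begin{quote}
\textsl{Is there a constant $C$ such that, for every $\eta>0$, all distances can be released privately with stretch $1+\eta$ and additive error $O_\eta(\log^C n/\eps)$?}
\end{quote}

\subsection{Our Results}

We show that the answer is no for pure DP: the exponent of $\log n$ must grow at least logarithmically in $1/\eta$. Logarithms are to base $2$. Our lower bounds make no assumption on running time.

\begin{theorem}\label{thm:pure}
For every $\zeta>0$ there is $c>0$ with the following property. Whenever $(\log n)^{-c}\le\eta\le c$, there is an undirected $n$-vertex graph on which, for every $\eps\in(0,1]$, every $\eps$-DP algorithm that is $(1+\eta,\alpha)$-accurate with probability at least $1/2$ has
\[
\alpha\ge(\log n)^{(1/3-\zeta)\log(1/\eta)}/\eps .
\]
\end{theorem}

The theorem covers every constant $\eta\le c$ once $n$ is large. For constant stretch, the only earlier lower bound that we know of is the folklore $\Omega(\log n/\eps)$, obtained by hiding one heavy edge in a star.

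The next corollary follows by taking $\eta$ to be a small constant for its first part, and $\eta=(\log n)^{-c}$ with $c\le 1$ for its second.

\begin{corollary}\label{cor:scheme}
Fix $\eps\in(0,1]$ and consider $\eps$-DP algorithms for APSD with success probability at least $1/2$.
\begin{enumerate}
\item For every $C$ there is a constant $\eta>0$ such that stretch $1+\eta$ requires additive error $\omega(\log^C n)$.
\item Stretch $1+1/\log n$ requires additive error $(\log n)^{\Omega(\log\log n)}$. In particular, no algorithm achieves stretch $1+\eta$ with additive error $\mathrm{poly}(\log n,1/\eta)$ for all $\eta$.
\end{enumerate}
\end{corollary}

For approximate DP we prove a weaker bound, nearly linear in $1/\eta$, over a wider range of $\eta$.

\begin{theorem}\label{thm:apx}
For every $\zeta>0$ there is $c>0$ with the following property. Whenever $n^{-c}\le\eta\le c$, there is an undirected $n$-vertex graph on which, for every $\eps\in(0,1]$ and $\delta\le\eps/30$, every $(\eps,\delta)$-DP algorithm that is $(1+\eta,\alpha)$-accurate with probability at least $9/10$ has $\alpha\ge(1/\eta)^{1-\zeta}/\eps$.
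\end{theorem}

These results limit the possible positive answers to the question of~\cite{GKMN22}. They do not exclude polylogarithmic error at any one constant stretch, and they give nothing new for a large stretch such as $3$.

\subsection{Technical Overview}

\paragraph{Distance Codes.}
The lower bound of~\cite{GKMN22} keeps the shortest paths fixed, so that distances become linear queries, and then applies discrepancy. Discrepancy bounds also hold for approximate DP. In that setting, counting queries on a dataset of polynomial size can be answered with relative error $\eta$ and additive error polynomial in $\log n$, $\log(1/\delta)$, $1/\eps$ and $1/\eta$~\cite{PREM25}. We therefore take a different approach to Theorem~\ref{thm:pure}.

We encode $Q$ bits by changing the weights by a total of $\kappa Q$, so that the $j$th bit decides, up to a small error probability, whether a designated distance equals $\lambda$ or is at least $\lambda+g$. If $g\ge2\eta\lambda$, the stretch cannot hide the difference, and a packing argument forces additive error roughly $g/(\kappa\eps)$. A single edge has $g/\kappa=1$. We need to make $g/\kappa$ large while keeping $\lambda/g$ bounded.

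\paragraph{Amplification.}
One can save a factor of $d$ by letting $d$ pairs share a path. Provide one path for every subset of the pairs, accessible to just the members of that subset, and shorten only the path of the subset that is to be encoded. This takes $2^d$ paths, so by itself it gives no more than $\log n$.

To iterate, observe that when many groups of $d$ pairs do this, very few of their paths are shortened. We store this sparse set as in a Bloom filter~\cite{Blo70}. Each path runs through $\ell$ copies of the previous code and reads one bit in each, and each bit is read by many paths. A path is shortened by setting all of its bits. Any other path is very likely to find most of its bits unset. One round multiplies $g/\kappa$ by almost $\ell$, so $m$ rounds give almost $\ell^m$.

\paragraph{Rigid Routes.}
Since the paths intersect, a shortest path might avoid the unset bits by switching from one to another. Heavy connecting edges would prevent this, but would also make $\lambda/g$ large. High girth would prevent it too, but would multiply $\log n$ by about $\ell$ in each round and cancel the gain.

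We construct layered graphs with $\ell=r^k$ intersections per path in which a walk must take one backward step for every $r$ edges of its path that it avoids. The factor $r$ does not depend on $k$, and a round multiplies $\log n$ by only about $8^k$. After $m$ rounds, $\lambda/g=O(mr)$, while $g/\kappa\approx r^{km}$ and $\log n\approx r^k8^{km}$. For $m\gg\log r$ this gives $g/\kappa\approx(\log n)^{(\log r)/3}$.

Theorem~\ref{thm:apx} uses the same layered graphs with a single private edge at each intersection.

\subsection{Related Work}

Sublinear additive error for APSD was obtained in~\cite{GKMN22} and, independently, by Chen, Narayanan and Xu~\cite{CNX22} and by Fan, Li and Li~\cite{FLL22}. Bodwin et al.~\cite{BDG24} raised the lower bound to $\tilde\Omega(n^{1/4})$. Building on work of Fan, Liu and Zou~\cite{FLZ26}, Tofighi Mohammadi and Ebrahimi~\cite{TE26} achieved additive error $\tilde O(\sqrt n/\eps)$ with pure DP and $\tilde O(n^{1/3}/\eps)$ with approximate DP. All of these bounds are for stretch $1$. Further algorithms with large stretch are proposed in~\cite{CZ24}.

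The closest precedent for our layered graphs is the spanner lower bound of Abboud, Bodwin and Pettie~\cite{ABP18}, which builds on work of Hesse~\cite{Hes03} and of Abboud and Bodwin~\cite{AB17}. From these papers we take the use of average-free sets, the product that alternates between two directions, and the replacement of vertices by inner graphs. In~\cite{ABP18}, inner graphs are joined by plain paths, and each of the $k$ levels takes up a share of the total length. Their bound is vacuous once $k$ exceeds about $1/\eta$ (see~\cite{EN20}), whereas we need constant $\eta$ and $k=\Theta(\log\log n)$. We avoid the loss by making the connections themselves copies of the inner graph.

The packing method is that of Hardt and Talwar~\cite{HT10}. De~\cite{De12} earlier combined it with codes to prove lower bounds for nonlinear queries. The last step in the proof of Theorem~\ref{thm:apx} is a standard spectral reconstruction attack~\cite{DN03,DY08}.

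\section{Background}

We write $[m]=\{1,\dots,m\}$. An algorithm is accurate with probability $p$ on a graph if this holds for every nonnegative weight vector on that graph.

\begin{definition}[Differential Privacy~\cite{DMNS06,DKMMN06}]
An algorithm $\cM$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\cM(\bw)\in S]\le e^\eps\Pr[\cM(\bw')\in S]+\delta$ for all events $S$ and all $\bw,\bw'$ with $\|\bw-\bw'\|_1\le1$. It is \emph{$\eps$-DP} if this holds with $\delta=0$.
\end{definition}

Dividing the segment between $\bw$ and $\bw'$ into $j$ equal parts gives the following standard fact.

\begin{lemma}[Group Privacy]\label{lem:group}
If $\cM$ is $(\eps,\delta)$-DP and $\|\bw-\bw'\|_1\le j$ for an integer $j$, then $\Pr[\cM(\bw)\in S]\le e^{j\eps}\Pr[\cM(\bw')\in S]+je^{j\eps}\delta$ for all events $S$.
\end{lemma}

\begin{lemma}[Hoeffding's Inequality]\label{lem:hoeffding}
If $X$ is a sum of $\ell$ independent $\{0,1\}$-valued random variables and $\theta>0$, then $\Pr[X\le\mathbb{E}X-\theta\ell]\le e^{-2\theta^2\ell}$.
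\end{lemma}

Our graphs may be disconnected and may have fewer than $n$ vertices. One can always add vertices and then connect the graph by edges whose weight is fixed and larger than every threshold in the argument. We do not mention this again.

\section{Rigid Route Systems}

This section constructs the layered graphs used in both lower bounds.

\begin{definition}[Route System]
An \emph{$(\ell,\Delta)$-route system} is a graph $H$ with vertex layers $V_0,\dots,V_{2\ell}$ and edges only between consecutive layers, together with a set $\Pi$ of paths called \emph{routes}. Each route $\pi$ has one vertex in every layer, from $\first(\pi)\in V_0$ to $\last(\pi)\in V_{2\ell}$. Vertices in odd layers are called \emph{hubs}. We require the following.
\begin{enumerate}
\item[(R1)] Every edge, and every vertex in an even layer, lies on exactly one route. Every hub lies on exactly $\Delta$ routes.
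\item[(R2)] Two distinct routes share at most one hub.
\end{enumerate}
\end{definition}

Each route has $\ell$ hubs, so a system with $P$ routes has $\ell P/\Delta$ hubs.

The edges between two consecutive layers form a \emph{slot}. A step of a walk is \emph{backward} if it goes to the preceding layer. For a walk $W$ from $\first(\pi)$ to $\last(\pi)$, a slot is \emph{clean} if $W$ takes exactly one step in it and that step is along the edge of $\pi$. Otherwise the slot is \emph{dirty}.

\begin{definition}[Rigidity]
A route system is \emph{$r$-rigid} if, for every route $\pi$, every walk from $\first(\pi)$ to $\last(\pi)$ with $b$ backward steps has at most $rb$ dirty slots.
\end{definition}

\subsection{The Construction}

\begin{lemma}\label{lem:routes}
For all integers $k\ge0$ and $\Delta\ge1$ and every even $r\ge2$, there is an $r$-rigid $(r^k,\Delta)$-route system with $P_k$ routes, where $P_0=\Delta$ and $P_{k+1}=r^4P_k^8$. In particular, $P_k\le(r\Delta)^{8^k}$.
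\end{lemma}

\begin{proof}
The last claim follows from $rP_{k+1}\le(rP_k)^8$. We prove the rest by induction on $k$.

For $k=0$, take $\Delta$ paths of two edges each through a common hub. A walk from $\first(\pi)$ to $\last(\pi)$ without backward steps is $\pi$ itself, and any walk has at most $2\le r$ dirty slots.

Now let $(H,\Pi)$ be an $r$-rigid $(\ell,\Delta)$-route system with $P$ routes, and identify $\Pi$ with $\{0,\dots,P-1\}$. Let $\Gamma=\Z_{rP}\times\Z_{rP^2}$, and define $f:\Pi\to\Gamma$ by $f(u)=(u,u^2)$. Sums of at most $r/2$ values of $f$ do not wrap around in either coordinate. Consequently,
\begin{align}
f(u^{(1)})+\dots+f(u^{(r/2)})=\tfrac r2f(u)&\implies u^{(1)}=\dots=u^{(r/2)}=u,\label{eq:convex}\\
jf(u)=jf(u')\text{ with }1\le j\le r/2&\implies u=u'.\label{eq:inj}
\end{align}
For \eqref{eq:convex}, the two coordinates together give $\sum_i(u^{(i)}-u)^2=0$.

\emph{The new system.} Take $r+1$ \emph{boundary layers} $B_0,\dots,B_r$, each a copy of $\Gamma^2\times\Pi^2$. We write their vertices as $(z_0,z_1,u_0,u_1)$ and call $z=(z_0,z_1)$ the \emph{position}. Between $B_{i-1}$ and $B_i$ we put \emph{block} $i$, defined as follows. Let $p=i\bmod2$ and $\bar p=1-p$.
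\begin{itemize}
\item The block has one copy of $H$ for each \emph{label} $(z_0,z_1,u_p)\in\Gamma^2\times\Pi$.
\item In that copy, for each $u_{\bar p}\in\Pi$, the start of route $u_{\bar p}$ is identified with $(z_0,z_1,u_0,u_1)\in B_{i-1}$. Its end is identified with the vertex of $B_i$ obtained from this tuple by adding $f(u_p)$ to $z_p$.
\end{itemize}
Each vertex of $B_{i-1}$ starts exactly one route of block $i$, and each vertex of $B_i$ ends exactly one. These routes therefore join up into $|\Gamma|^2P^2=r^4P^8$ long routes, each with $r\ell$ hubs, and (R1) holds. Along a long route, $u_0$ and $u_1$ are constant.

\emph{Property (R2).} Suppose that two distinct long routes use the same copy of $H$ in block $i$. They have the same $u_p$ and the same position in $B_{i-1}$, so their remaining coordinates satisfy $u_{\bar p}\ne u'_{\bar p}$. Their labels thus differ in every block of parity $\bar p$. In a block $i'\ne i$ of parity $p$, their coordinates $z_{\bar p}$ differ by $\frac{i'-i}{2}(f(u_{\bar p})-f(u'_{\bar p}))$, which is nonzero by \eqref{eq:inj}. So they share only one copy of $H$. They follow distinct routes in it, and hence share at most one hub.

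\emph{Rigidity.} Let $\pi$ be a long route with constant coordinates $u_0^*,u_1^*$, and let $W$ be a walk between its ends with $b$ backward steps. There are $2\ell r$ slots, so we may assume $b<2\ell$.

Cut $W$ at each visit to a boundary layer. Each piece lies in a single copy of $H$. It either returns to the boundary layer where it began (an \emph{excursion}) or reaches the other side of the block (a \emph{crossing}). A backward crossing needs $2\ell$ backward steps, so none occurs. Thus $W$ crosses blocks $1,\dots,r$ once each, in this order.

The label of a copy in block $i$ determines the position and the coordinate $u_p$ of all its vertices in $B_{i-1}$, and likewise of all its vertices in $B_i$. Hence an excursion into block $i$ preserves $z$ and $u_p$. The crossing of block $i$ changes the position only by adding $f(u^{(i)})$ to $z_p$, where $u^{(i)}$ is the last entry of the label of the copy used. Since $W$ and $\pi$ have the same ends,
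\[
\sum_{i\in[r]:\ i\equiv p\ (\mathrm{mod}\ 2)}f(u^{(i)})=\tfrac r2f(u_p^*)\qquad\text{for }p=0,1.
\]
By \eqref{eq:convex}, $u^{(i)}=u^*_{i\bmod2}$ for all $i$. The positions then also agree with those of $\pi$, so $W$ crosses every block in the same copy of $H$ as $\pi$.

Fix a block $i$, of parity $p$. Consider the part of $W$ after the crossing of block $i-1$ and before the crossing of block $i+1$. (For $i=1$ it begins at $\first(\pi)$, and for $i=r$ it ends at $\last(\pi)$.) This part contains all steps of $W$ in block $i$. Both of its ends have $u_{\bar p}=u_{\bar p}^*$, because $u_{\bar p}$ belongs to the label in blocks $i\pm1$. Delete its excursions into blocks $i\pm1$, which preserve $u_{\bar p}$, and map the remaining pieces to $H$ by forgetting the labels. The image of a vertex of $B_{i-1}$ or $B_i$ depends only on its layer and on $u_{\bar p}$. The pieces therefore join into a walk $W_i$ in $H$ from $\first(u^*_{\bar p})$ to $\last(u^*_{\bar p})$.

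Let $b_i$ be the number of backward steps of $W_i$, so that $\sum_ib_i=b$. If a slot is clean for $W_i$, then $W$ takes exactly one step in the corresponding slot of block $i$. This step belongs to the crossing, since the crossing uses every slot of the block. It thus lies in the same copy as $\pi$ and follows route $u^*_{\bar p}$ there, so the slot is clean for $W$. By induction, $W$ has at most $\sum_irb_i=rb$ dirty slots.
\end{proof}

\subsection{Replacing Hubs by Gadgets}\label{sec:subst}

A \emph{gadget} with $Q$ pairs is an undirected graph with $2Q$ distinct marked vertices: the \emph{entries} $s_1,\dots,s_Q$ and the \emph{exits} $t_1,\dots,t_Q$.

Take an $r$-rigid $(\ell,\Delta)$-route system and numbers $\lambda\ge0$ and $g>0$. Suppose that each hub $v$ is given a weighted gadget $G_v$ in which every entry is at distance at least $\lambda$ from every exit. Suppose also that each route $\pi$ through $v$ is given an index $j(v,\pi)$. Form a graph $\hH$ by replacing each hub $v$ with $G_v$. The edge of $\pi$ entering $v$ is attached to $s_{j(v,\pi)}$, and the edge leaving $v$ is attached to $t_{j(v,\pi)}$. Every edge of $H$ gets weight $rg/2$.

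We say that $v$ \emph{delays} $\pi$ if the distance in $G_v$ from $s_{j(v,\pi)}$ to $t_{j(v,\pi)}$ is at least $\lambda+g$. Let $D(\pi)$ be the number of hubs that delay $\pi$. The next lemma says that no delay can be avoided at a profit.

\begin{lemma}\label{lem:subst}
Let $\Lambda=\ell(\lambda+rg)$. Every path in $\hH$ from $V_0$ to $V_{2\ell}$ has weight at least $\Lambda$. Every path from $\first(\pi)$ to $\last(\pi)$ has weight at least $\Lambda+gD(\pi)$.
\end{lemma}

\begin{proof}
Contracting the gadgets turns the path into a walk $W$ in $H$, with $b$ backward steps, say. It has $2\ell+2b$ steps, of total weight $(\ell+b)rg$. For each odd $i$, consider the first visit of $W$ to $V_{i+1}$. The two preceding steps lead from $V_{i-1}$ through a hub. Between them the original path goes from an entry to an exit of that gadget, at cost at least $\lambda$. This proves the first claim.

For the second, suppose that the hub of $\pi$ in $V_i$ delays $\pi$ and that both slots next to $V_i$ are clean. Then the two steps above are edges of $\pi$, and the cost between them is at least $\lambda+g$. Each slot is next to exactly one odd layer, so by rigidity this happens for at least $D(\pi)-rb$ values of $i$. The total weight is at least
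\[
(\ell+b)rg+\ell\lambda+g(D(\pi)-rb)=\Lambda+gD(\pi).\qedhere
\]
\end{proof}

\section{Lower Bound for Pure DP}

In this section we prove Theorem~\ref{thm:pure}. Fix an integer $q\ge8$. A \emph{random message} is a string of independent bits, each equal to $1$ with probability $1/q$.

\subsection{From Distance Codes to Lower Bounds}

\begin{definition}[Distance Code]
A \emph{$(Q,\lambda,g,\kappa)$-distance code}, where $\lambda\ge 0$ and $g,\kappa>0$, consists of a gadget with $Q$ pairs, nonnegative reference weights $\bw^0$, and a randomized encoder that maps $x\in\{0,1\}^Q$ to nonnegative weights $\bw$. We require the following.
\begin{enumerate}
\item[(C1)] Always, $\|\bw-\bw^0\|_1\le\kappa Q$.
\item[(C2)] Always, $\dist_{\bw}(s_i,t_j)\ge\lambda$ for all $i,j$, and $\dist_{\bw}(s_j,t_j)=\lambda$ whenever $x_j=1$.
\item[(C3)] For a random message $x$ and every $j$, we have $\Pr[\dist_{\bw}(s_j,t_j)<\lambda+g\mid x_j=0]\le1/q$.
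\end{enumerate}
\end{definition}

A single edge of weight $1-x_1$, with reference weight $0$, is a $(1,0,1,1)$-distance code.

\begin{lemma}\label{lem:packing}
Consider a $(Q,\lambda,g,\kappa)$-distance code with $Q\ge10q$, and let $\eta\lambda\le g/2$ and $\eps\in(0,1]$. Every $\eps$-DP algorithm that is $(1+\eta,\alpha)$-accurate on its gadget with probability at least $1/2$ has $\alpha\ge g/(16q\kappa\eps)$.
\end{lemma}

\begin{proof}
Let $\sigma=1/(4q\kappa\eps)$, and suppose that $\alpha<\sigma g/4$. Encode a random message $x$ as $\bw$, run the algorithm on $\sigma\bw$, and let
\[
S=\{j:\tdist(s_j,t_j)<\sigma(\lambda+3g/4)\}.
\]
Let $\cE$ be the event that $|S|\le Q/2$ and that $S$ contains every $j$ with $x_j=1$.

Put $J=\{j:\dist_{\bw}(s_j,t_j)<\lambda+g\}$. If the output is accurate, then $S\subseteq J$. In that case $S$ also contains every $j$ with $x_j=1$, by (C2) and $\eta\lambda\le g/2$. By (C3), $\mathbb{E}|J|\le2Q/q$, so $|J|\le Q/2$ with probability at least $1-4/q\ge1/2$. Given $x$ and $\bw$, the output is accurate with probability at least $1/2$. Hence $\Pr[\cE]\ge1/4$.

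If the algorithm is run on $\sigma\bw^0$ instead, then $S$ is independent of $x$, and $\cE$ has probability at most $(1-1/q)^{Q/2}\le e^{-Q/(2q)}$. We apply Lemma~\ref{lem:group} and (C1) for each fixed $(x,\bw)$ and then average. This gives
\[
\tfrac14\le e^{\eps(\sigma\kappa Q+1)}e^{-Q/(2q)}\le e^{1-Q/(4q)}\le e^{-3/2},
\]
which is false.
\end{proof}

\subsection{Amplifying a Distance Code}

The next lemma multiplies $g/\kappa$ by about $\ell/q^4$, while $\lambda/g$ grows by little more than $r$.

\begin{lemma}\label{lem:amplify}
Let $r\ge2$ be even, let $\ell=r^k\ge q^3$ for an integer $k$, and let $d=\lfloor\ell/q^3\rfloor$. Given a $(Q,\lambda,g,\kappa)$-distance code on $\nu$ vertices, there is a $(Q',\lambda',g',\kappa')$-distance code on $\nu'$ vertices with
\[
g'=(1-3/q)\ell g,\qquad\lambda'=\ell(\lambda+rg)+g',\qquad\kappa'=q\ell\kappa/d,
\]
where $Q'\ge16Q$ and $\log\nu'\le(8^k+1)(\log\nu+\ell)$.
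\end{lemma}

\begin{proof}
Let $T=q^d$ and $\Delta=QT/q$. Let $(H,\Pi)$ be the $r$-rigid $(\ell,\Delta)$-route system of Lemma~\ref{lem:routes}, and put $P=|\Pi|$ and $\Lambda=\ell(\lambda+rg)$. At each hub $v$, divide the routes through $v$ into $Q$ groups of size $T/q$, and let $j(v,\pi)$ be the index of the group containing $\pi$. Let $\hH$ be the graph of Section~\ref{sec:subst}, with a copy of the old gadget at every hub.

\emph{The new gadget.} It has $Q'=dP$ pairs, indexed by $\Pi\times[d]$.
\begin{itemize}
\item For each $a\in[q]^d$, take a separate copy of $\hH$, which we call \emph{lane} $a$.
\item For each $(\pi,i)$, create an entry $s_{\pi,i}$ and an exit $t_{\pi,i}$. We call these new vertices \emph{terminals}.
\item In every lane $a$ with $a_i=1$, join $s_{\pi,i}$ to $\first(\pi)$ and $t_{\pi,i}$ to $\last(\pi)$ by \emph{terminal edges} of weight $g'/2$.
\end{itemize}
Only the weights inside the old gadgets will depend on the message. The new reference weights use the old reference weights in each of them.

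\emph{The encoder.} We have $(1-1/T)^{T/q}\ge1-1/q$, so there is $\theta\in[0,1]$ with
\begin{equation}\label{eq:theta}
(1-1/T)^{T/q}(1-\theta)=1-1/q.
\end{equation}
Given $x\in\{0,1\}^{\Pi\times[d]}$, the encoder does the following, with fresh randomness for each choice.
\begin{enumerate}
\item Each route $\pi$ chooses a lane $a^\pi$. If $x_{\pi,i}=1$ then $a^\pi_i=1$, and otherwise $a^\pi_i$ is uniform in $\{2,\dots,q\}$.
\item For each lane $a$ and hub $v$, define $y^{a,v}\in\{0,1\}^Q$. If some route in group $j$ of $v$ chose lane $a$, set $y^{a,v}_j=1$. Otherwise set $y^{a,v}_j=1$ with probability $\theta$.
\item Use the old encoder to store $y^{a,v}$ in the gadget at hub $v$ of lane $a$.
\end{enumerate}

\emph{Property (C1).} There are $T\ell P/\Delta=q\ell P/Q$ old gadgets, each within $\kappa Q$ of its reference weights. The total change is at most $q\ell P\kappa=\kappa'Q'$.

\emph{Property (C2).} A path from a new entry to a new exit contains a subpath from a new entry to a new exit with no terminal in its interior. This subpath consists of two terminal edges and a path from the first to the last layer of one lane. By the old (C2) and Lemma~\ref{lem:subst}, it has weight at least $\Lambda+g'=\lambda'$.

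If $x_{\pi,i}=1$, then $s_{\pi,i}$ and $t_{\pi,i}$ are joined to lane $a=a^\pi$. In that lane, $y^{a,v}_{j(v,\pi)}=1$ at every hub $v$ of $\pi$. Following $\pi$ costs $\lambda$ in each gadget and $\lambda'$ in total.

\emph{Property (C3).} Fix $(\pi,i)$. If a path from $s_{\pi,i}$ to $t_{\pi,i}$ has a terminal in its interior, it uses at least two terminal edges outside the subpath considered above. Its weight is then at least $\lambda'+g'$. Any other path goes from $\first(\pi)$ to $\last(\pi)$ in a single lane $a$ with $a_i=1$. By Lemma~\ref{lem:subst}, its weight is at least $\lambda'+gD_a(\pi)$, where $D_a(\pi)$ counts the hubs that delay $\pi$ in lane $a$. It suffices to show that, given $x_{\pi,i}=0$, with probability at least $1-1/q$ we have
\begin{equation}\label{eq:delays}
D_a(\pi)\ge(1-3/q)\ell\qquad\text{for every lane $a$ with $a_i=1$.}
\end{equation}

For a random message, the chosen lanes are independent and uniform in $[q]^d$, and $x_{\pi,i}=0$ exactly when $a^\pi_i\ne1$. Condition on any such value of $a^\pi$. Fix a lane $a$ with $a_i=1$, and note that $a\ne a^\pi$.

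Let $v$ be a hub of $\pi$ and let $j=j(v,\pi)$. The groups at $v$ are disjoint, so the bits of $y^{a,v}$ are independent. By \eqref{eq:theta}, each bit other than the $j$th equals $1$ with probability exactly $1/q$. The $j$th bit equals $0$ with probability $(1-1/T)^{T/q-1}(1-\theta)\ge1-1/q$. Given that it does, $y^{a,v}$ is distributed as a random message conditioned on its $j$th bit being $0$. By the old (C3), $v$ delays $\pi$ in lane $a$ with probability at least $(1-1/q)^2\ge1-2/q$.

This event depends only on the lanes chosen by the other routes through $v$, and on the randomness used for $(a,v)$ in steps 2 and 3. By (R2), no other route passes through two hubs of $\pi$. The $\ell$ events are therefore independent, and Lemma~\ref{lem:hoeffding} gives
\[
\Pr[D_a(\pi)<(1-3/q)\ell]\le e^{-2\ell/q^2}\le e^{-2qd}\le q^{-d}.
\]
There are $q^{d-1}$ lanes with $a_i=1$, so \eqref{eq:delays} fails with probability at most $1/q$.

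\emph{Size.} Since $k\ge1$, we have $Q'\ge P\ge r^4\Delta\ge16Q$. Since $\nu\ge2$,
\[
\nu'\le2dP+T\bigl((\ell+1)P+\ell P\nu\bigr)\le3\ell T\nu\cdot P.
\]
Also $r\Delta\le3\ell T\nu$, so Lemma~\ref{lem:routes} gives $\nu'\le(3\ell T\nu)^{8^k+1}$. Finally, $\ell\ge q^3\ge512$ implies that $\log(3\ell)$ and $\log T=d\log q$ are each at most $\ell/2$.
\end{proof}

\subsection{Iterating the Amplification}

We now obtain a version of Theorem~\ref{thm:pure} with explicit parameters.

\begin{theorem}\label{thm:general}
Let $r\ge2$ be even, and let $m\ge2$ and $k\ge1$ be integers with $r^k\ge(6m)^3$. Suppose that
\[
\log n\ge2^{m+1}(8^mr)^k\qquad\text{and}\qquad0\le\eta\le\frac1{6mr}.
\]
Then there is an undirected $n$-vertex graph on which, for every $\eps\in(0,1]$, every $\eps$-DP algorithm that is $(1+\eta,\alpha)$-accurate with probability at least $1/2$ has
\[
\alpha\ge\frac1\eps\left(\frac{r^k}{(6m)^6}\right)^m.
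\]
\end{theorem}

\begin{proof}
Let $q=6m$ and $\ell=r^k$. Apply Lemma~\ref{lem:amplify} $m$ times, starting from the single edge, and use the subscript $i$ for the parameters after $i$ applications. Note that $(1-3/q)^m\ge1/2$.

For the size, $\log\nu_{i+1}+\ell\le2\cdot8^k(\log\nu_i+\ell)$ and $\log\nu_0+\ell\le2\ell$. Thus $\log\nu_m\le2^{m+1}8^{km}\ell\le\log n$. Moreover, $Q_m\ge16^m\ge10q$.

For the stretch, $\lambda_0=0$ and
\[
\frac{\lambda_{i+1}}{g_{i+1}}=\frac{\lambda_i/g_i+r}{1-3/q}+1\le\frac{\lambda_i/g_i+r+1}{1-3/q}.
\]
Hence $\lambda_m/g_m\le2m(r+1)\le3mr$, and so $\eta\lambda_m\le g_m/2$.

Each application multiplies $g/\kappa$ by $(1-3/q)d/q$, where $d\ge\ell/(2q^3)$. By Lemma~\ref{lem:packing},
\[
\eps\alpha\ge\frac1{32q}\left(\frac{\ell}{2q^4}\right)^m\ge\left(\frac\ell{q^6}\right)^m,
\]
where the last step uses $(q^2/2)^m\ge q^4/4\ge32q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
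Choose an integer $K\ge3$ with $\frac{(K-1)(K-2)}{K(3K+1)}\ge\frac13-\zeta$. We take $c$ sufficiently small in terms of $K$. Write $h=\log(1/\eta)$ and $L=\log\log n$, so that the hypothesis reads $\log(1/c)\le h\le cL$. Set
\[
s=\lfloor(1-1/K)h\rfloor,\qquad r=2^s,\qquad m=Ks,\qquad X=\frac L{(3K+1)s},\qquad k=\lfloor X\rfloor-1.
\]
Since $h$ is large, $s\ge(1-2/K)h$, $6mr\le2^h=1/\eta$ and $(6m)^6\le r$. Since $s\le cL$, we have $X\ge3K$, and so $k-1\ge X-3\ge(1-1/K)X$. Finally,
\[
2^{m+1}(8^mr)^k\le r^{(3K+1)(k+1)}\le2^L=\log n.
\]
Theorem~\ref{thm:general} applies and gives $\eps\alpha\ge r^{(k-1)m}$. Therefore
\[
\log(\eps\alpha)\ge(k-1)Ks^2\ge\frac{K-1}{3K+1}\,sL\ge\left(\frac13-\zeta\right)hL.\qedhere
\]
\end{proof}

\section{Lower Bound for Approximate DP}

Here we follow the reduction of~\cite{GKMN22} and replace each hub by one private edge. Rigidity lets us keep the public weights small, which limits the effect of the stretch.

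\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Fix an integer $k\ge1$ with $k/(k+2)>1-\zeta$, and take $c$ sufficiently small in terms of $k$ and $\zeta$. Let $r$ be the largest even integer with $90r^{k/2+1}\le1/\eta$. Put $\ell=r^k$, $\Delta=400\ell$ and $g=\lfloor1/\eps\rfloor$. Then
\begin{equation}\label{eq:stretch}
\eta\ell(r+1)\le\sqrt\ell/60.
\end{equation}
Take the system of Lemma~\ref{lem:routes}, with $P$ routes and $N=\ell P/\Delta$ hubs. Let $\bA\in\{0,1\}^{P\times N}$ be the incidence matrix of routes and hubs.

Given $x\in\{0,1\}^N$, form $\hH$ with $\lambda=0$, where the gadget at hub $v$ is a single edge of weight $gx_v$. This graph has at most $4\ell(r\Delta)^{8^k}\le\eta^{-O_k(1)}\le n$ vertices. Lemma~\ref{lem:subst} gives a lower bound on the distance between the ends of $\pi$, and $\pi$ itself attains it:
\[
\dist(\first(\pi),\last(\pi))=g\bigl(\ell r+(\bA x)_\pi\bigr)\le g\ell(r+1).
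\]
Suppose that $\alpha\le g\sqrt\ell/60$. By \eqref{eq:stretch}, an accurate output determines each entry of $\bA x$ to within $\sqrt\ell/30$. Writing $y=2x-\mathbf1$, we obtain a vector $\bA y+\xi$ with $\|\xi\|_\infty\le\sqrt\ell/15$. We show that this reveals most of a uniformly random $y$.

By (R1) and (R2), $\bA^\top\bA=\Delta I+\bB$, where $\bB$ is a symmetric $0/1$ matrix with $\Delta(\ell-1)$ ones in each row. Thus $\operatorname{tr}(\bB^2)\le N\Delta\ell$, and at most $4N\ell/\Delta=N/100$ eigenvalues of $\bA^\top\bA$ are smaller than $\Delta/2$. Let $U$ be the span of the eigenvectors for the other eigenvalues, and let $R$ be the orthogonal projection onto $U$. The map $M=(\bA^\top\bA|_U)^{-1}R\bA^\top$ takes values in $U$, and it satisfies $M\bA=R$ and $\|M\|^2\le2/\Delta$. For an accurate output, $\hat y=M(\bA y+\xi)$ therefore satisfies
\[
\|\hat y-y\|_2^2=\|(I-R)y\|_2^2+\|M\xi\|_2^2\le\|(I-R)y\|_2^2+\frac2\Delta\cdot\frac{P\ell}{225}.
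\]
The first term has expectation $N-\dim U\le N/100$, and the second equals $2N/225\le N/100$. Each coordinate where the sign of $\hat y$ differs from $y$ contributes at least $1$ to the left side. Allowing for inaccurate outputs, the expected fraction of wrong signs is at most $0.1+0.02=0.12$.

On the other hand, flipping one bit changes the weights by $g\le1/\eps$. By Lemma~\ref{lem:group}, the probability $p_v$ of guessing $y_v$ wrongly satisfies $1-p_v\le ep_v+e/30$. Thus $p_v>0.24$ for every $v$, a contradiction.

We conclude that $\alpha>g\sqrt\ell/60\ge r^{k/2}/(120\eps)$. Since $r^{k/2}=\Omega_k(\eta^{-k/(k+2)})$, this is at least $\eta^{-(1-\zeta)}/\eps$ when $c$ is small enough.
\end{proof}

\section{Discussion and Open Questions}

We have shown that, for small constant $\eta$, pure DP release of distances with stretch $1+\eta$ needs additive error $(\log n)^{\Omega(\log(1/\eta))}/\eps$. We have not proved a matching upper bound. The shape of the bound resembles the additive term $(\eta^{-1}\log\log n)^{O(\log\log n)}$ of the sparsest near-additive spanners of Elkin and Peleg~\cite{EP04}. This suggests asking whether the optimal exponent of $\log n$ is $\Theta(\log(1/\eta))$, and with which constant. Our constant $1/3$ comes from the factor $8^k$ in Lemma~\ref{lem:routes}, which we have not optimized.

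Our amplification is limited to small stretch. An entry can reach a lane to which it is not joined by using two more terminal edges, which is why Lemma~\ref{lem:amplify} has $g'\le\lambda'$. A superlogarithmic lower bound for stretch $3$ would seem to need a different way for pairs to share a path.

Finally, Lemma~\ref{lem:packing} uses group privacy over a large distance, so Theorem~\ref{thm:pure} says nothing about $(\eps,\delta)$-DP with $\delta=1/\mathrm{poly}(n)$. Is additive error $\mathrm{polylog}(n)/(\eta\eps)$ achievable in that setting? By Theorem~\ref{thm:apx}, the exponent of $1/\eta$ would be optimal. By Corollary~\ref{cor:scheme}, such an algorithm would also separate approximate from pure DP for this problem.

\end{document}
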